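# SLEIGHT: Sampling and Approximately Counting Shortest Paths with Random Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for betweenness centrality work on independent, uniformly random shortest paths, and in the worst case pay one full graph search for each. We show that this cost can be reduced polynomially on every graph, directed or not, with polynomially bounded positive integer edge lengths. On a graph with $n$ nodes, our algorithm SLEIGHT draws $m\le n$ samples, up to inverse-polynomial total variation error, in expected time $\tilde O(|E|m^{1-c}+m\rho)$, preprocessing included. Here $c>0$ is an absolute constant and $\rho$ is the average shortest path length, so the second term is the size of the output. We also give a data structure of size $\tilde O(|E|n^{1-c})$, built in polynomial time, that approximately counts and almost uniformly samples the shortest paths between *any* two nodes. At constant accuracy a query takes expected time $\tilde O(|E|/n^c)$, plus the time to write the path. For unweighted graphs of vertex diameter $n^{o(1)}$ this improves to $O(|E|/n^{0.12})$. The constant $c$ is extremely small, and the results are theoretical.

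## 1 Introduction

The betweenness centrality of a node is the probability that it is internal to a random shortest path. Computing it exactly with Brandes' algorithm [5] takes one search from every node, so large networks are analysed by sampling [4, 16, 17, 18]. The standard sample, introduced by Riondato and Kornaropoulos [17], is a uniform pair of nodes together with a uniform shortest path between them. The same samples are used to find central sets of nodes [13].

The running time of these methods is the number of samples times the cost of a sample. With SILVAN, Pellegrina and Vandin [16] obtained sharp data-dependent bounds on the first factor, and they observed that drawing paths usually dominates the computation. Much less is known about the second factor. Bidirectional search is sublinear on several random graph models [4]. For general sparse graphs, we know of no method that draws $m\le n$ samples polynomially faster than $m$ searches.

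Sampling asks for more than finding a shortest path. A pair can have exponentially many shortest paths, which together cover most of the graph, and breaking ties at random does not in general produce a uniform one. The usual remedy is to count all the paths by dynamic programming, which is the very search that we want to avoid.

**Our contributions.** We introduce SLEIGHT (*Shortest paths via Landmarks and rEweIGHTing*). All results assume polynomially bounded positive integer lengths. All distributions are correct up to total variation distance $n^{-\kappa}$, for any fixed $\kappa$.

- We draw $m\le n$ independent samples in expected time $\tilde O(|E|m^{1-c}+m\rho)$ (Theorem 4.7), with no assumption on degrees, expansion or ties. Any guarantee proved for $m$ independent paths carries over, with the failure probability increased by $n^{-\kappa}$.

- We give a data structure of size $\tilde O(|E|n^{1-c})$ for arbitrary pairs (Theorem 4.8). It returns the number of shortest paths within a factor $1\pm\varepsilon$ in expected time $\tilde O(|E|/(n^c\varepsilon^2))$, and it also samples them. On sparse graphs, at constant accuracy, the space is truly subquadratic and the query time, apart from writing the path, is truly sublinear. Counting and sampling *all* paths between two nodes of a directed acyclic graph is a special case.

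- For unweighted graphs with vertex diameter $n^{o(1)}$, the expected cost of a sample after preprocessing is $O(|E|/n^{0.12})$ (Theorem 4.9).

The technique is to borrow most of each path from another source. We run full searches from $k$ random *landmarks*. For a new random source and a given target, the landmarks' paths under-represent only an $O(1/k)$ fraction of the graph in expectation. We locate that region without knowing the path counts that define it. We then count paths explicitly inside it and splice them to random landmark paths, so that every shortest path receives essentially the same probability.

## 2 Related work

Work on approximate betweenness has mostly addressed the sample size, using the VC-dimension [17], Rademacher averages [16, 18] or adaptive stopping [4]. Sublinear-time searches are known for random graph models [4], expanders [2] and power law graphs [14]. Each of these relies on the structure of the input.

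Goldberg and Harrelson [9] introduced landmark lower bounds for the A\* algorithm [10]. The closest work to ours is by Eden, Indyk and Xu [7]. They show that, with $k$ landmarks and favourable tie-breaking, A\* scans on average at most $n/k$ nodes besides those of one shortest path. Their result does not concern counting or sampling, and it measures scanned nodes, each of which takes $\Theta(k)$ time to evaluate. Lemma 4.2 extends this kind of bound to tied nodes weighted by path counts.

To make the evaluations cheaper we use the thin matrix product data structure of Alman and Vassilevska Williams [1], which is built on an identity of Schönhage [19]. Lemma 3.2 is their construction with different parameters. Our reduction to it uses Fredman's trick [8] and Matoušek's bucketing [15], in the spirit of [6].

Several other ingredients are classical: Russian roulette [11], importance sampling from a mixture [21], Khas'minskii's tail argument [12], and random hitting sets for long paths [20]. Banerjee and Lofgren [3] combine a local computation from one endpoint with random walks from the other, at a cost that grows as the estimated probability shrinks. The new steps here are Lemmas 4.1, 4.4 and 4.5, which turn landmark counts into a sampler whose efficiency does not depend on the magnitude of the counts.

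## 3 Preliminaries

### 3.1 Graphs and Shortest Paths

Let $G=(V,E)$ be a simple directed graph with $n$ nodes, none of them isolated, and integer lengths $1\le w(u,v)\le n^{O(1)}$. An undirected edge stands for two opposite edges. We write $\deg(v)$ for the out-degree, $d(u,v)$ for the distance, and $\sigma_{uv}$ for the number of shortest $u$–$v$ paths, with $\sigma_{uu}=1$. A shortest path is determined by its set of nodes, so $\sigma_{uv}\le2^n$. An edge $(u,v)$ is *tight for $s$* if $d(s,v)=d(s,u)+w(u,v)$.

A *sample* is a uniform ordered pair of distinct nodes together with a uniform shortest path between them, or the answer "no path". The betweenness $b(v)$ is the probability that $v$ is internal to a sample. Thus $\rho=\sum_v b(v)$ is the expected number of internal nodes. The *vertex diameter* is the largest number of nodes on a shortest path.

We may assume that $G$ is strongly connected. To arrange this, add a node $z$, joined to and from every node by edges of a common length that exceeds every finite distance. Connected pairs keep their shortest paths, and the path $s,z,t$ encodes "no path". The endpoints of samples are still drawn from the original nodes.

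A *full search* from or to a node takes time $\tilde O(|E|)$. It yields distances, path counts, and prefix sums of the counts over tight edges. From these, a uniform shortest path can be generated from its other endpoint in $O(\log n)$ time per node.

We work on a word RAM with $O(\log n)$-bit words, and $\tilde O$ hides powers of $\log n$. The algorithm is described in exact arithmetic. Appendix A.5 shows that $O(\log n)$-bit floating point numbers suffice.

Fix a constant $\kappa\ge1$ and let $L=C\lceil\log_2n\rceil$, where $C$ is a large integer constant. A quantity is *negligible* if it can be made smaller than any prescribed inverse polynomial in $n$ by increasing $C$.

### 3.2 Thin Matrix Products

**Theorem 3.1** ([1, Theorem 3]). *For every $\alpha<0.1204$ and $\eta>0$ there is $\zeta>0$ such that the following holds. An $N\times r$ and an $r\times N$ integer matrix, with $r\le N^\alpha$ and entries of absolute value $N^{O(1)}$, can be preprocessed in time $O(N^2/r^\zeta)$. Any entry of their product can then be computed in time $O(r^\eta)$.*

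For general graphs we need a larger saving in the preprocessing, and we can afford much thinner matrices. The following variant is proved in the Appendix, as are all later statements.

**Lemma 3.2.** *There is a constant $C_0$ such that the following holds for $r\ge2$ and $r^{C_0}\le N_1,N_2\le n$. An $N_1\times r$ and an $r\times N_2$ matrix with entries in $\{0,1\}$ can be preprocessed in time $\tilde O(N_1N_2/r)$. Any entry of their product can then be computed in time $\tilde O(r^{1/20})$.*

## 4 SLEIGHT: Sampling Shortest Paths from Landmarks

Section 4.1 measures how well the landmarks represent a new source, and Section 4.2 describes the algorithm for one pair. Sections 4.3–4.5 derive the main theorems.

### 4.1 Landmarks and the Load of a Pair

Let $k$ be a power of two with $1024\le k\le n^{1/4}$. Run a full search from each of the landmarks $s_1,\dots,s_k$, which need not be distinct. For a target $t$, define
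$$g_j(v)=d(s_j,t)-d(s_j,v),\qquad y_j(v)=\frac{\sigma_{s_jv}}{\sigma_{s_jt}},$$
$$h(v)=\max_{1\le j\le k}g_j(v),\qquad J(v)=\{j: g_j(v)=h(v)\},\qquad \bar H(v)=\sum_{j\in J(v)}y_j(v).$$

We have $g_j(v)\le d(v,t)$, with equality exactly when $v$ is on a shortest $s_j$–$t$ path. For every edge $(u,v)$,
$$g_j(u)\le w(u,v)+g_j(v),\tag{1}$$
with equality exactly when the edge is tight for $s_j$. Hence $h(u)\le w(u,v)+h(v)$ and $h(t)=0$, so $h$ is a consistent heuristic for A\*. Note also that $\bar H(t)=k$.

Fix a source $s\neq t$ and a number $\Delta$ with $h(s)\le\Delta\le d(s,t)$. The *key* of $v$ is $d(s,v)+h(v)$. Call $v$ *strict* if its key is less than $\Delta$ and *tied* if its key equals $\Delta$. Let $A$ be the set of strict and tied nodes. Put $H(v)=0$ for strict nodes and $H(v)=\bar H(v)$ for tied nodes. If $\Delta=d(s,t)$, then every shortest $s$–$t$ path lies in $A$, and $t$ is tied.

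Let $\mathrm{Pred}(v)$ be the set of nodes $u$ such that $(u,v)$ is tight for $s$. Although $H$ is assembled from the landmarks' counts, it respects the tight edges of the new source.

**Lemma 4.1.** *If $v\in A$, then $\mathrm{Pred}(v)\subseteq A$ and $\sum_{u\in\mathrm{Pred}(v)}H(u)\le H(v)$. If $v$ is strict, so is every node of $\mathrm{Pred}(v)$.*

Taking $\Delta=d(s,t)$ and $y_0(v)=\sigma_{sv}/\sigma_{st}$, define
$$\mathrm{load}(s,t)=\sum_{v\in A}\deg(v)\,\frac{y_0(v)}{y_0(v)+H(v)}.$$
The load is at most $|E|$, and it governs the number of edges that SLEIGHT scans.

**Lemma 4.2.** *Fix $t$, and draw $s,s_1,\dots,s_k$ independently from any one distribution on $V$. Then $\mathbb E[\mathrm{load}(s,t)]=|E|/(k+1)$.*

Evaluating $h$ and $\bar H$ directly takes time $\Theta(k)$, which would cancel this saving. A *guide* for a set $\mathcal T$ of targets is a data structure that, given $v\in V$ and $t\in\mathcal T$, returns $h(v)$ and a number $\tilde H(v)\in[\bar H(v)/64,\bar H(v)]$ determined by $(v,t)$. We write $T\ge1$ for a bound on its expected query time.

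**Proposition 4.3.** *Suppose that the searches from the landmarks have been run.*

*(a) There is a constant $C_1\ge8$ such that, if $|\mathcal T|\ge k^{C_1}$, a guide with $T=\tilde O(k^{1/4})$ can be built in time $\tilde O(n|\mathcal T|/k)$.*

*(b) Suppose that the input graph is unweighted, that a bound $D=n^{o(1)}$ on its vertex diameter is given, and that $n^{0.1203}/2<k\le n^{0.1203}$. Then a guide for $V$ with $T=n^{0.0001+o(1)}$ can be built in time $n^{2-\Omega(1)}$.*

### 4.2 SLEIGHT

A query consists of a pair $s\ne t$ with $t\in\mathcal T$, a budget $B\ge1$, and an accuracy $\varepsilon\in[1/n,1]$.

#### 4.2.1 Choosing $\Delta$

Run A\* from $s$ with heuristic $h$. Stop as soon as the extracted node is $t$, or the total degree of the extracted nodes exceeds $B$. Let $\Delta$ be the key of this last node, whose edges are not scanned.

A\* extracts nodes with their true distances, in order of key, so $h(s)\le\Delta\le d(s,t)$. A node with key less than $d(s,t)$ contributes its whole degree to the load. Therefore
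$$\mathrm{load}(s,t)\le B\quad\Longrightarrow\quad\Delta=d(s,t).\tag{2}$$

#### 4.2.2 Finding the under-represented nodes

Let $\lambda>0$ be a guess for $1/\sigma_{st}$. We look for a set $X\subseteq A\setminus\{t\}$ of small total degree such that
$$\lambda\sigma_{sv}<H(v)\qquad\text{for all }v\in A\setminus X.\tag{3}$$
The counts $\sigma_{sv}$ are unknown, so we replace them by sparse random estimates.

Put $\tau(v)=0$ for strict nodes and $\tau(v)=\tilde H(v)$ for tied nodes. A *run* processes $A$ in order of distance from $s$, with
$$\mathrm{in}(s)=\lambda,\qquad \mathrm{in}(v)=\sum_{u\in\mathrm{Pred}(v)}\mathrm{mass}(u)\quad(v\ne s).$$
It sets $\mathrm{mass}(v)=\max\{\mathrm{in}(v),\tau(v)\}$ with probability $\min\{1,\mathrm{in}(v)/\tau(v)\}$, read as $1$ when $\tau(v)=0$. Otherwise it sets $\mathrm{mass}(v)=0$. A node is *alive* if its mass is positive. Only the edges leaving alive nodes need to be scanned.

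The procedure $\mathtt{explore}(\lambda)$ makes $L$ independent runs. It aborts a run as soon as $t$ becomes alive or the total degree of the alive nodes exceeds $2000B$. If more than $L/4$ runs are aborted, it reports *overflow*. Otherwise it returns the set $X$ of nodes that are alive in some completed run.

With $X$ it returns, implicitly for all $v\in A$, the number $\sigma^X_v$ of shortest $s$–$v$ paths whose nodes other than $v$ all lie in $X$. The *fringe* is $F=\{v\in A\setminus X:\sigma_v^X>0\}$. Strict nodes are always alive, so fringe nodes are tied.

**Lemma 4.4.** *The procedure $\mathtt{explore}(\lambda)$ takes expected time $\tilde O(BT)$. The probability that it returns a set violating (3) is negligible. If $\mathrm{load}(s,t)\le B$ and $\lambda\le1/\sigma_{st}$, then the probability of overflow is negligible.*

#### 4.2.3 Splicing

Very long paths are handled separately. Put $\Lambda=\lceil n/k^3\rceil$. During preprocessing, draw $k^3L$ uniform nodes to form a set $R$, and run full searches from and to each of them. A fixed path with more than $\Lambda$ nodes avoids $R$ with probability at most $e^{-L}$. By Markov's inequality and a union bound, the following holds except with negligible probability.

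> **(R)** For every pair, the fraction of shortest paths that have more than $\Lambda$ nodes and avoid $R$ is at most $e^{-L/2}$.

The search from $x\in R$ also computes the number $\sigma^*_{xt}$ of shortest $x$–$t$ paths whose only node in $R$ is $x$. Define
$$\sigma^R=\sum_{x\in R:\ d(s,x)+d(x,t)=\Delta}\sigma_{sx}\,\sigma^*_{xt}.$$
When $\Delta=d(s,t)$, this counts the shortest $s$–$t$ paths that meet $R$, according to their last node in $R$. To draw one uniformly, choose $x$ in proportion to its term and then draw the two parts.

A *trial* performs one of the following two steps, each with probability $1/2$.

1. With probability $\min\{1,\lambda\sigma^R/(kL)\}$, succeed with a uniform path among those counted by $\sigma^R$. The path is generated only if it is requested later.

2. Choose $j\in\{1,\dots,k\}$ uniformly. Generate a uniform shortest $s_j$–$t$ path $\pi$ backwards from $t$, stopping after at most $\Lambda$ nodes. Give each generated node $v\in F$ the weight
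$$\theta(v)=\lambda\sigma_v^X/H(v).$$
Fail if the weights sum to more than $L$. Otherwise select at most one node, taking $v$ with probability $\theta(v)/L$, and fail if none is selected. Join a uniform path among those counted by $\sigma^X_v$ to the part of $\pi$ from $v$ to $t$. Succeed if the result has at most $\Lambda$ nodes and avoids $R$.

In step 2, $H(v)$ is computed directly in time $O(k)$, and a prefix is abandoned once it is too long. A trial therefore takes time $\tilde O(k\Lambda)$.

**Lemma 4.5.** *If $\Delta<d(s,t)$, every trial fails. If $\Delta=d(s,t)$ and (3) and (R) hold, then a trial is within negligible total variation distance of an* ideal trial*, which returns each shortest $s$–$t$ path with probability exactly $\lambda/(2kL)$ and fails otherwise.*

#### 4.2.4 SLEIGHT algorithm

The success rate of the trials estimates $\lambda\sigma_{st}$, so a suitable $\lambda$ can be found by binary search.

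> **Algorithm 1:** SLEIGHT$(s,t,B,\varepsilon)$
>
> 1. Compute $\Delta$ and $\sigma^R$. Set $I=\{0,\dots,n\}$.
> 2. While $I\neq\emptyset$:
>    - Let $i$ be a median of $I$, set $\lambda=2^{-i}$, and call $\mathtt{explore}(\lambda)$.
>    - On overflow, delete all indices $\le i$ from $I$ and start the next iteration.
>    - Run $\lceil kL^2/\varepsilon^2\rceil$ trials. Let $\hat x$ be $2kL$ times the fraction that succeed.
>    - If $\hat x\ge1/4$, return $\Delta$, the estimate $\hat x/\lambda$ and, on request, the path of the first of these trials that succeeded.
>    - Otherwise delete all indices $\ge i$ from $I$.
> 3. Return FAIL.

**Proposition 4.6.** *Fix any landmarks, a guide, and a set $R$ satisfying (R). Algorithm 1 takes expected time $\tilde O(BT+n/(k\varepsilon^2))$, plus $\tilde O(1)$ per node of the returned path. Moreover:*

*(a) Its outcome, a path or FAIL, is within negligible total variation distance of a distribution that gives equal probability to all shortest $s$–$t$ paths and the remaining probability to FAIL.*

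*(b) Any returned $\Delta$ equals $d(s,t)$. The probability of returning an estimate outside $(1\pm\varepsilon)\sigma_{st}$ is negligible.*

*(c) If $\mathrm{load}(s,t)\le B$, the probability of FAIL is negligible.*

### 4.3 Drawing Independent Samples

The next three theorems hold for an absolute constant $c>0$, for every fixed $\kappa$, and for graphs as in Section 3.1. The first follows by doubling the budget until the query succeeds.

**Theorem 4.7.** *Given $G$ and $m\le n$, one can produce a sequence within total variation distance $n^{-\kappa}$ of $m$ independent samples in expected time*
$$\tilde O\big(|E|\,m^{1-c}+m\rho\big),$$
*including all preprocessing.*

### 4.4 Counting and Sampling for Arbitrary Pairs

A pair chosen by an adversary may have a large load. By Lemma 4.2 such pairs are rare enough that we can store, for each of them, the distribution of the first edge of the path.

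**Theorem 4.8.** *In time $\tilde O(n^3)$ one can build a data structure of $\tilde O(|E|n^{1-c})$ words that, with probability at least $1-n^{-\kappa}$, supports the following queries for every pair $(s,t)$.*

*(a) Given $\varepsilon\in[1/n,1]$, it returns $d(s,t)$ and a number in $(1\pm\varepsilon)\sigma_{st}$, with error probability at most $n^{-\kappa}$, in expected time $\tilde O(|E|/(n^c\varepsilon^2))$.*

*(b) It returns a shortest $s$–$t$ path, if one exists, with a distribution within total variation distance $n^{-\kappa}$ of uniform. The expected time is $\tilde O(|E|/n^c)$, plus $\tilde O(1)$ per node of the path.*

The fraction of shortest $s$–$t$ paths through $v$ is $\sigma_{sv}\sigma_{vt}/\sigma_{st}$ if $d(s,v)+d(v,t)=d(s,t)$, and zero otherwise. Three queries therefore give any term of the sum defining $b(v)$ with small relative error, even when that term is exponentially small.

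In a directed acyclic graph, let the length of an edge be the difference between the positions of its endpoints in a topological order. Every path is then a shortest path, so Theorem 4.8 approximately counts and samples all $s$–$t$ paths.

### 4.5 Graphs of Small Diameter

When shortest paths have few nodes, we can use many more landmarks.

**Theorem 4.9.** *Let $G$ be unweighted, and let a bound $D=n^{o(1)}$ on its vertex diameter be given. For $m\le n^2$, a sequence within total variation distance $n^{-\kappa}$ of $m$ independent samples can be produced in expected time*
$$O\big(|E|\,n^{1-c}+m|E|/n^{0.12}\big).$$
*Moreover, Theorem 4.8 holds with expected query times $O(|E|/(n^{0.12}\varepsilon^2))$ in (a) and $O(|E|/n^{0.12})$ in (b).*

## 5 Conclusions

Searches from a few random landmarks can supply most of the counting needed to sample a shortest path from a new source. As a result, independent samples can be drawn polynomially faster than by one search each, apart from the time to write them down.

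The matrix data structures make the constants enormous, and we have not implemented the algorithm. The rest of SLEIGHT is elementary, and a guide suited to real networks might make it practical. We do not know the best value of $c$. We also do not know whether the data structure of Theorem 4.8 can be built in subquadratic time on sparse graphs.

## A Appendix

### A.1 Proofs of Section 3.2

**Proof of Lemma 3.2.** We follow the construction of [1]. Call the two matrices $\mathbf P$ and $\mathbf Q$.

*The identity.* Take seven left variables: the *outer* variables $x_1,x_2,x_3$ and the *inner* variables $p_{ij}$, $i,j\le2$. Take right variables $y_j$ and $q_{ij}$ in the same way. Extend $(p_{ij})$ to a $3\times3$ array with zero third column and zero column sums. Extend $(q_{ij})$ to a $3\times3$ array with zero third row and zero row sums.

There are ten *letters*, namely $0$ and the pairs $ij$ with $i,j\le3$. Define
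$$\phi_{ij}=x_i+p_{ij},\quad\psi_{ij}=y_j+q_{ij},\quad\phi_0=-(x_1+x_2+x_3),\quad\psi_0=y_1+y_2+y_3 .$$
The mixed terms cancel because of the zero sums, so
$$\sum_{\chi}\phi_\chi\psi_\chi=\sum_{i,j\le2}p_{ij}q_{ij}.\tag{4}$$

*Bands.* Pad the inner dimension to $4^\mu=\Theta(r)$, where $\mu$ is a multiple of $128$. Put $\nu=\mu/128$, $K=(1+9\cdot16^{128})\mu$ and $M_i=\binom Ki9^{K-i}$. Index the inner dimension by strings $\mathbf u$ of $\mu$ pairs from $\{1,2\}^2$.

Cut the rows of $\mathbf P$ into bands of $\binom K\mu3^{K-\mu}$ rows. Index the rows of a band by $(I,\mathbf i)$, where $I$ is a set of $\mu$ of the $K$ positions and $\mathbf i\in\{1,2,3\}^{K-\mu}$. Cut the columns of $\mathbf Q$ into bands of $3^{K-\mu}$ columns, indexed by $\mathbf j\in\{1,2,3\}^{K-\mu}$. A pair of bands covers $M_\mu$ entries of the product.

Write a row band as an array indexed by strings of $K$ left variables. The string with inner variables $\mathbf u$ on $I$ and outer variables $\mathbf i$ elsewhere holds $\mathbf P[(I,\mathbf i),\mathbf u]$. All other strings hold zero. Write a column band in the same way, using $\mathbf Q[\mathbf u,\mathbf j]$ for every $I$.

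For each band and each word $\chi$ of $K$ letters, store the value of $\phi_{\chi_1}\otimes\dots\otimes\phi_{\chi_K}$, respectively $\psi_{\chi_1}\otimes\dots\otimes\psi_{\chi_K}$, on its array. This takes time $2^{O(K)}=r^{O(1)}$ per band. If $C_0$ is large enough, the total is $O(N_1N_2/r)$, all numbers have $O(\log n)$ bits, and padding to whole bands at most doubles $N_1$ and $N_2$.

*Patterns.* Fix a pair of bands. The *value* of a word is the product of its two stored numbers. A *pattern* is a word that may also contain stars. Its value is the sum of the values of the words obtained by replacing the stars with letters.

Consider the pattern with stars on $I$ and the letters given by $(\mathbf i,\mathbf j)$ elsewhere. By (4), each of its monomials has matching inner variables at all positions of $I$. Nonzero array entries have exactly $\mu$ inner variables, so at every other position only the term $x_iy_j$ of $\phi_{ij}\psi_{ij}$ contributes. The value of this pattern is therefore $(\mathbf{PQ})[(I,\mathbf i),\mathbf j]$.

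*Preprocessing.* The *weight* of a pattern is its number of zeros and stars. Replacing a star by a letter does not increase the weight. We compute and store the values of all patterns of weight at most $\mu-\nu$, in order of their number of stars. Each is one product or a sum of ten earlier values.

For $1\le i\le\mu$ we have $M_{i-1}/M_i\le9\mu/(K-\mu)=16^{-128}$. The number of stored patterns is thus
$$\sum_{i\le\mu-\nu}2^iM_i\le(\mu+1)2^\mu16^{-\mu}M_\mu\le M_\mu/4^\mu .$$
Over all pairs of bands this takes time $\tilde O(N_1N_2/r)$.

*Queries.* Start from the pattern of the requested entry and recursively expand its first star. Stop at patterns of weight $\mu-\nu$, which are stored, and at words, which cost one multiplication. Each node of the recursion is described by at most $\mu$ substituted letters, at most $\nu$ of them nonzero. The number of nodes is at most
$$(\mu+1)\sum_{i\le\nu}\binom\mu i9^i\le(\mu+1)(9e\cdot128)^{\mu/128}\le(\mu+1)4^{\mu/20}.\qquad\square$$

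### A.2 Proofs of Section 4.1

**Proof of Lemma 4.1.** By consistency of $h$, keys do not decrease along edges that are tight for $s$. This gives both statements about membership in $\mathrm{Pred}(v)$.

Only tied predecessors contribute to the sum. If $u\in\mathrm{Pred}(v)$ is tied, then so is $v$, and $h(u)=w(u,v)+h(v)$. For $j\in J(u)$, (1) gives
$$h(u)=g_j(u)\le w(u,v)+g_j(v)\le w(u,v)+h(v)=h(u).$$
Both inequalities are equalities, so $j\in J(v)$ and $(u,v)$ is tight for $s_j$. For each $j$, the sum of $\sigma_{s_ju}$ over the edges $(u,v)$ that are tight for $s_j$ is at most $\sigma_{s_jv}$. Divide by $\sigma_{s_jt}$ and sum over $j\in J(v)$. $\square$

**Proof of Lemma 4.2.** Put $s_0=s$ and define $g_0$ like the other $g_j$. Fix $v$. For $0\le j\le k$, let $z_j=y_j(v)$ if $g_j(v)=\max_{0\le i\le k}g_i(v)$, and $z_j=0$ otherwise. The $k+1$ ratios $z_j/(z_0+\dots+z_k)$ sum to one and are exchangeable, so each has mean $1/(k+1)$.

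The node $v$ is strict if $g_0(v)>h(v)$ and tied if $g_0(v)=h(v)$. In both cases $z_0=y_0(v)$ and $z_1+\dots+z_k=H(v)$. If $v\notin A$, then $z_0=0$. So $v$ contributes $\deg(v)z_0/(z_0+\dots+z_k)$ to the load. Take expectations and sum over $v$. $\square$

**Proof of Proposition 4.3.** Let $\beta$ be an integer such that all path counts are at most $2^\beta$, and put $U=4(\beta+\log_2k+3)$. Choose integers $\ell_j(v)$ within $1$ of $\log_2\sigma_{s_jv}$, and define
$$a_j(v)=\ell_j(v)-U\,d(s_j,v),\qquad e_j=a_j(v)-a_j(t),\qquad S=\sum_{j=1}^k2^{e_j}.$$
We first show that it suffices to compute some $\tilde S\in[S/2,S]$.

Since $e_j=Ug_j(v)+\ell_j(v)-\ell_j(t)$, the indices in $J(v)$ contribute between $\bar H(v)/4$ and $4\bar H(v)$ to $S2^{-Uh(v)}$. The other indices contribute at most $k2^{\beta+2-U}\le2^{-\beta}\le\bar H(v)$. Hence
$$\bar H(v)/8\le\tilde S\,2^{-Uh(v)}\le8\bar H(v).$$
As $2^{-\beta}\le\bar H(v)\le k2^\beta$, we obtain $|\log_2\tilde S-Uh(v)|\le U/4$. This determines the integer $h(v)$, and we return $\tilde H(v)=\tilde S\,2^{-Uh(v)}/8$.

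*(a)* Take $\beta=n$. For each index $i$, dyadic interval $I\subseteq\{1,\dots,k\}$ and offset $o\in\{-1,0,\dots,\log_2k\}$, we support queries for
$$\#\{j\in I:e_j\ge e_i-o\}=\#\{j\in I:a_j(t)-a_i(t)\le a_j(v)-a_i(v)+o\}.\tag{5}$$
There are $\tilde O(k^2)$ triples $(i,I,o)$. Fix one.

For each $j\in I$, sort the targets by $a_j(t)-a_i(t)$ and cut the order into $k^4$ buckets of size $O(|\mathcal T|/k^4)$. For given $v$ and $j$, the targets that satisfy the inequality form a prefix of this order. The prefix consists of whole buckets and part of at most one more.

Enumerate the partial buckets for all $v$ and $j$, and accumulate their contributions in a dictionary indexed by $(v,t)$. This takes time $\tilde O(n|\mathcal T|/k^3)$.

The whole buckets contribute an entry of a product of $0/1$ matrices with inner dimension $k^5$, indexed by pairs ($j$, bucket). Row $v$ marks the whole buckets of its prefixes, and column $t$ marks the buckets containing $t$. Take $C_1=\max\{8,5C_0\}$. Writing these matrices and applying Lemma 3.2 costs $\tilde O(nk^5+n|\mathcal T|/k^5)$. Over all triples, the preprocessing takes time $\tilde O(n|\mathcal T|/k)$, and a query (5) takes time $\tilde O(k^{1/4})$.

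To find an index maximizing $e_i$, start from any $i$. While some $j$ has $e_j>e_i$, move to a uniformly random such $j$, found by descending through the dyadic intervals with $o=-1$. Each move at least halves the number of better indices in expectation, so $O(\log k)$ moves are expected.

For a maximizer $i$, the counts with $I=\{1,\dots,k\}$ and $o\ge0$ give the sum $\tilde S$ of the terms $2^{e_j}$ with $e_j\ge e_i-\log_2k$. The omitted terms total less than $2^{e_i}\le\tilde S$, so $\tilde S\ge S/2$.

*(b)* Give the edges at $z$ length $D$, and take $\beta=O(D\log n)$. Then $a^*=\max_{j,v}|a_j(v)|=n^{o(1)}$. The integer $2^{2a^*}S$ is an entry of the product of the matrices $(2^{a^*+a_j(v)})_{v,j}$ and $(2^{a^*-a_j(t)})_{j,t}$. It has $n^{o(1)}$ bits, so it is determined by its residues modulo the first $n^{o(1)}$ primes. For each prime, apply Theorem 3.1 to the reduced matrices with $\alpha=0.1203$ and $\eta=0.0008$. Chinese remaindering then recovers $S$. $\square$

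### A.3 Proofs of Section 4.2

**Proof of Lemma 4.4.** *Implementation.* Simulate a run by Dijkstra's algorithm from $s$, scanning only alive nodes. Keep an edge $(u,v)$ only if $d(s,u)+w(u,v)+h(v)\le\Delta$.

A tight edge from an alive node into $A$ is always kept. The head $v$ of a kept edge lies in $A$, and if $v$ is tied then the edge is tight. If $v$ is strict, then by Lemma 4.1 all shortest paths to $v$ consist of strict nodes, which are alive.

By induction on distance, the search therefore extracts exactly the nodes of $A$ with $\mathrm{in}(v)>0$, each with its true distance. It obtains $\mathrm{in}(v)$ from the kept edges that attain this distance. We test for abortion before scanning a node, so a run makes $O(B)$ edge scans and guide queries.

One more search of this kind, scanning exactly the nodes of $X$, computes the nonzero numbers $\sigma_v^X$ and their prefix sums. It is correct for the same reason, since $X$ contains all strict nodes and each of its nodes is reached by a shortest path inside $X$.

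*Survival probabilities.* For the analysis, let every run continue to its end. Each rounding preserves the conditional mean, so by induction
$$\mathbb E[\mathrm{mass}(v)]=\lambda\sigma_{sv}.$$
We claim that, always,
$$\mathrm{mass}(v)\le\lambda\sigma_{sv}+H(v).$$
If this holds on $\mathrm{Pred}(v)$, then Lemma 4.1 gives $\mathrm{in}(v)\le\lambda\sigma_{sv}+H(v)$, and this is immediate for $v=s$. Since $\tau(v)\le H(v)$, the claim follows by induction. A positive mass is at least $\tau(v)\ge H(v)/64$. Hence
$$\frac{\lambda\sigma_{sv}}{\lambda\sigma_{sv}+H(v)}\le\Pr[v\text{ alive}]\le\min\Big\{1,\frac{64\lambda\sigma_{sv}}{H(v)}\Big\}\le\frac{65\,\lambda\sigma_{sv}}{\lambda\sigma_{sv}+H(v)},\tag{6}$$
where the minimum is $1$ if $H(v)=0$.

*Property (3).* A node with $\lambda\sigma_{sv}\ge H(v)$ is alive with probability at least $1/2$. By Hoeffding's inequality and a union bound, except with negligible probability every such node is alive in more than $L/4$ runs. If there is no overflow, one of these runs is completed, so the node lies in $X$.

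*Overflow.* Let $\mathrm{load}(s,t)\le B$ and $\lambda\le1/\sigma_{st}$. Then $\Delta=d(s,t)$ by (2). By (6), the expected total degree of the alive nodes is at most $65B$, and $t$ is alive with probability at most $64/k$. A run is thus aborted with probability at most $65/2000+1/16<1/8$. Hoeffding's inequality completes the proof. $\square$

**Proof of Lemma 4.5.** For the analysis, let $\pi$ be the whole landmark path. Every $v\in\pi$ has $h(v)=d(v,t)$, so its key is at least $d(s,t)$. If $\Delta<d(s,t)$, then $\pi$ misses $F$ and $\sigma^R=0$, so the trial fails.

Now assume $\Delta=d(s,t)$, (3) and (R). As $t\in A\setminus X$, (3) gives $\lambda\sigma_{st}<k$. So the ideal trial is well defined. Moreover, the trial returns each shortest path that meets $R$ with probability exactly $\lambda/(2kL)$, through step 1.

*Suffix probabilities.* Suppose $h(v)=d(v,t)$. Then $J(v)$ consists of the landmarks that have a shortest path to $t$ through $v$. For any shortest $v$–$t$ path $\xi$, it follows that
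$$\Pr[\pi\text{ ends with }\xi]=\frac1k\sum_{j\in J(v)}\frac{\sigma_{s_jv}}{\sigma_{s_jt}}=\frac{\bar H(v)}k.\tag{7}$$

*The total weight is small.* Let $W=\sum_{v\in\pi\cap F}\theta(v)$. By (3), each weight is less than one, so $W\le n$.

Condition on $\pi$ ending with a given path that starts at $v\in F$. Suppose that $u\in F$ can occur on $\pi$ at or before $v$. Then $h(u)=d(u,t)=d(u,v)+h(v)$. Both nodes are tied, so $d(s,u)+d(u,v)=d(s,v)$. By (7), the conditional probability that $u$ occurs is $\sigma_{uv}H(u)/H(v)$. The conditional expectation of the total weight at or before $v$ is therefore at most
$$\sum_{\substack{u\in F\\ d(s,u)+d(u,v)=d(s,v)}}\frac{\lambda\sigma^X_u}{H(u)}\cdot\frac{\sigma_{uv}H(u)}{H(v)}=\frac{\lambda\sigma_{sv}}{H(v)}<1.\tag{8}$$
The equality splits each shortest $s$–$v$ path at its first node outside $X$. The inequality is (3).

Reveal $\pi$ backwards from $t$. Given $a>0$, stop at the first node $v$ at which the revealed weight reaches $a$. If $W\ge a+2$, then the weight at or before $v$ exceeds $2$. By (8) and Markov's inequality,
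$$\Pr[W\ge a+2]\le\tfrac12\Pr[W\ge a].$$
Iterating gives
$$\Pr[W>L/2]\le2^{-\Omega(L)}.\tag{9}$$

*The output of step 2.* A node $v\in\pi\cap F$ satisfies $d(s,v)+d(v,t)=\Delta$, so every output is a shortest path.

Conversely, fix a shortest $s$–$t$ path that avoids $R$ and has at most $\Lambda$ nodes. Let $v$ be its first node outside $X$, which exists because $t\notin X$, and let $\xi$ be its suffix from $v$. Then $v\in F$ and $h(v)=\Delta-d(s,v)=d(v,t)$.

The path is returned exactly when step 2 is chosen, $\pi$ ends with $\xi$, the weight test is passed, $v$ is selected, and the right prefix is drawn. By (7), this has probability at most
$$\frac12\cdot\frac{H(v)}k\cdot\frac{\theta(v)}L\cdot\frac1{\sigma^X_v}=\frac\lambda{2kL}.$$
The shortfall is at most $\Pr[\pi\text{ ends with }\xi,\ W>L]\,\theta(v)/(2L\sigma_v^X)$. Summed over all such paths, the shortfalls are at most
$$\mathbb E\big[W\mathbf 1_{\{W>L\}}\big]/(2L)\le n\Pr[W>L],$$
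which is negligible by (9).

The remaining paths avoid $R$ and have more than $\Lambda$ nodes. They are never returned, and by (R) their total probability in an ideal trial is negligible. $\square$

**Proof of Proposition 4.6.** Computing $\Delta$ and $\sigma^R$ takes expected time $\tilde O(BT+k^3)$. There are $O(\log n)$ iterations, each of expected cost $\tilde O(BT+k^2\Lambda/\varepsilon^2)$. Since $k^4\le n$, the time bound follows.

If $\Delta<d(s,t)$, the algorithm returns FAIL by Lemma 4.5. Then (a) and (b) are trivial, and by (2) the hypothesis of (c) does not hold. So assume $\Delta=d(s,t)$.

Consider an idealized algorithm that fails immediately if $\mathtt{explore}$ returns a set violating (3), and that otherwise uses ideal trials. There are polynomially many trials. By Lemmas 4.4 and 4.5, the two algorithms can be coupled to agree except with negligible probability. In the idealized algorithm, the paths of successful trials are uniform and independent of the pattern of successes. This proves (a).

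In an iteration that runs trials, put $x=\lambda\sigma_{st}$. An ideal trial succeeds with probability $x/(2kL)$. By the Chernoff bound, except with probability $2^{-\Omega(L)}$,
$$|\hat x-x|\le\frac\varepsilon8\max\{x,1\}.\tag{10}$$
Under (10), $\hat x\ge1/4$ implies $x\ge1/8$, and hence $|\hat x-x|\le\varepsilon x$. This proves (b).

For (c), let $i^*=\lceil\log_2\sigma_{st}\rceil\in\{0,\dots,n\}$. We disregard events of negligible probability. For $i\ge i^*$ there is no overflow, by Lemma 4.4. For $i\le i^*$ we have $x>1/2$, so by (10) an iteration without overflow returns an answer. Thus $i^*$ is never deleted from $I$, and the algorithm cannot reach FAIL. $\square$

### A.4 Proofs of Sections 4.3–4.5

We take $c$ to be the smallest of the exponents obtained below.

**Proof of Theorem 4.7.** Let $k$ be the largest power of two with $k^{C_1}\le m$. If $k<1024$, then $m=O(1)$ and we use full searches.

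Otherwise, draw the $m$ pairs and let $\mathcal T$ be a set of $m$ nodes containing their targets. Independently, draw the landmarks uniformly from the original nodes, and draw $R$. The full searches and the guide of Proposition 4.3(a) take time $\tilde O(k^3|E|+nm/k)$.

For each pair, call Algorithm 1 with $\varepsilon=1$ and budgets $B=|E|/k,\,2|E|/k,\dots,|E|$, stopping at the first success. If every call fails, use a full search.

Fix the pairs, the landmarks and a set $R$ satisfying (R). By Proposition 4.6(a), each resulting path is within negligible distance of uniform. The calls use fresh randomness, so the paths are conditionally independent. This proves the claim about the distribution.

By Proposition 4.6(c), a call with $B\ge\mathrm{load}(s,t)$ fails with negligible probability. Conditioning on $s\ne t$ at most doubles the expectation in Lemma 4.2. The expected time per sample is therefore
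$$\tilde O\big(T|E|/k+\rho\big).\tag{11}$$
Events of negligible probability do not affect this bound, because the expected cost is polynomial in every case. With $T=\tilde O(k^{1/4})$ and $k^4\le m$, the total is $\tilde O(m|E|/k^{3/4}+m\rho)$, where $k=\Theta(m^{1/C_1})$. $\square$

**Proof of Theorem 4.8.** We may assume that $n$ exceeds a constant. Let $k$ be the largest power of two with $k^{C_1}\le n$, and put $B=|E|/\sqrt k$. Draw the landmarks independently, choosing $v$ with probability $\deg(v)/|E|$. By Lemma 4.2 and Markov's inequality,
$$\mathbb E\sum_{(s,t):\ \mathrm{load}(s,t)>B/2}\deg(s)\le\frac{2n|E|^2}{kB}.\tag{12}$$

All distances, counts and loads can be computed in time $\tilde O(n^3)$. Mark a set of pairs that contains every pair with load above $B$ and only pairs with load above $B/2$. The gap allows for rounding. Redraw the landmarks, at most $L$ times, until the sum of $\deg(s)$ over the marked pairs is at most twice the bound in (12). This succeeds except with negligible probability. The selection does no harm, since Proposition 4.6 holds for any landmarks.

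Store the graph, the searches for the landmarks and for $R$, and a guide for $V$. For each marked pair $(s,t)$, also store $d(s,t)$, $\sigma_{st}$, and prefix sums of $\sigma_{ut}$ over the edges $(s,u)$ that begin a shortest $s$–$t$ path. The space is
$$\tilde O\big(k^3|E|+n^2/k+n|E|/\sqrt k\big)=\tilde O\big(|E|n^{1-c}\big).$$

Queries with $s=t$ are trivial. For (a), read the answer if the pair is marked, and otherwise call Algorithm 1 with budget $B$.

For (b), start at $u=s$. While $u\ne t$ and $(u,t)$ is marked, follow a stored edge $(u,u')$, chosen with probability $\sigma_{u't}/\sigma_{ut}$. If the walk stops at $u\ne t$, complete it by calling Algorithm 1 on $(u,t)$ with budget $B$ and $\varepsilon=1$. The probabilities along the walk multiply to $\sigma_{ut}/\sigma_{st}$. A uniform completion therefore gives each shortest $s$–$t$ path probability $1/\sigma_{st}$.

Each query calls Algorithm 1 at most once, on a pair of load at most $B$. In the negligible event that the call fails, we use a full search. Proposition 4.6 gives correctness and expected time $\tilde O(|E|/k^{1/4}+n/(k\varepsilon^2))$, plus the time to write the path. $\square$

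**Proof of Theorem 4.9.** Let $k$ be the largest power of two not exceeding $n^{0.1203}$, and use the guide of Proposition 4.3(b). Preprocessing takes time $\tilde O(k^3|E|)+n^{2-\Omega(1)}=O(|E|n^{1-c})$. Paths have $n^{o(1)}$ nodes, so (11) is $O(|E|/n^{0.12})$. This proves the first claim.

For arbitrary pairs, repeat the previous proof with $B=n^{0.0001}|E|/k$. The bound in (12) becomes $2|E|n^{0.9999}$, and $BT=|E|\,n^{-0.1201+o(1)}$. $\square$

### A.5 Finite Precision

Distances, keys and the matrix data structures use exact integers. We store path counts and the quantities derived from them in floating point, with $O(\log n)$ exponent bits and $L$ significant bits. The integers $\ell_j(v)$ only need to be within $1$ of the true logarithms, so they can be read from the rounded counts.

Compare this implementation with an exact execution that uses the same $\ell_j(v)$ and the same marked pairs. Counts and masses arise from polynomially many additions and maxima of nonnegative numbers. Every probability arises from these through further sums and a constant depth of multiplications and divisions. As long as the two executions have made the same choices, all relative errors are therefore at most $n^{O(1)}2^{-L}$, and zeros are represented exactly. Each random choice can then be coupled except with negligible probability.

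The only remaining branch on a rounded quantity is the weight test in step 2 of a trial. By Lemma 4.4 and (9), the weight is at most $L/2$ except with negligible probability, and then both executions pass the test. There are polynomially many choices and tests. Hence, except with negligible probability, the two executions return the same paths, and estimates that differ by a negligible relative error. Running with accuracy $\varepsilon/2$ absorbs this last error.
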